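# AN EVALUATION COMPLEXITY TRICHOTOMY FOR HIERARCHICAL PROBLEMS OVER FIXED POINT SETS IN $\ell_p^d$ ($1<p<\infty$, $p\neq2$) WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a Lipschitz convex function over the fixed points of a mapping in the unit ball of $\ell_p^d$, where $1<p<\infty$ and $p\ne2$. We count the evaluations of the mapping needed to reach a fixed small error in both the residual and the objective. This number is bounded in $d$ for generalized demimetric mappings with a known constant. It lies between two positive powers of $d$ for nonexpansive mappings. It is exponential in $d$ for quasi-nonexpansive mappings, even under any fixed Lipschitz bound greater than one. The lower bounds allow randomization. For the minimum-norm fixed point, we find the exact approximation ratio attainable at a dimension-free cost in the last two classes, and show that the hybrid steepest-descent method attains it. Applications concern hierarchical variational inequalities, split feasibility, $L^p$ spaces, and a characterization of Euclidean norms.

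**Keywords.** Hierarchical variational inequality; Generalized demimetric mappings; Nonexpansive mappings; Oracle complexity; Split feasibility problem.

## 1. INTRODUCTION

Let $X$ be a smooth real Banach space, let $F:X\to X^*$ be monotone, and let $T:X\to X$ have a nonempty convex fixed point set $Fix(T)$. The hierarchical variational inequality problem asks for

$$x^*\in Fix(T)\quad\text{with}\quad\langle Fx^*,z-x^*\rangle\ge0,\qquad\forall z\in Fix(T).\tag{1.1}$$

When $F$ is the gradient of a convex function, this is a hierarchical minimization problem. Its basic instance is the search for the fixed point of least norm.

In Hilbert spaces, Yamada [1] solved (1.1) by the hybrid steepest-descent method for nonexpansive $T$ and strongly monotone Lipschitz $F$. Eslamian [2] proved strong convergence of an inertial version for two finite families of mappings from the following class, introduced in [3, 4].

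**Definition 1.1.** Let $\zeta\ne0$ and let $J_X$ be the normalized duality mapping. A mapping $T$ with a fixed point is *$\zeta$-generalized demimetric* if
$$\zeta\langle J_X(x-Tx),x-z\rangle\ge\|x-Tx\|^2,\qquad\forall x\in X,\ z\in Fix(T).$$

Recall that $T$ is *quasi-nonexpansive* if it has a fixed point and $\|Tx-z\|\le\|x-z\|$ for all $x\in X$ and $z\in Fix(T)$. In a Hilbert space, $T$ is $\zeta$-generalized demimetric exactly when $I+\frac2\zeta(T-I)$ is quasi-nonexpansive. This is why a single algorithm in [2] covers so many kinds of constraints.

In other spaces the equivalence fails. A demimetric mapping still supplies half-spaces containing its fixed points. For nonexpansive mappings, however, Halpern's iteration [5] converges to the value of the sunny nonexpansive retraction [6, 7], which need not be the nearest fixed point. The method of Matsushita and Takahashi [8] does reach the nearest fixed point, but each step uses the convex hull of a whole set of approximate fixed points. The cost of finding *some* approximate fixed point in $\ell_p^d$ is studied in [9, 10, 11], where there is no upper-level objective.

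We ask whether these difficulties belong to the known methods or to the problem. Consider a convex $1$-Lipschitz objective on $\ell_p^d$, with $1<p<\infty$, and a mapping with a fixed point in the unit ball. Fix a sufficiently small tolerance for the residual and for the objective. We prove that the worst-case number of evaluations behaves as follows when $d\to\infty$, for deterministic and randomized methods alike.

| Class of mappings | $p=2$ | $p\ne2$ |
|---|---|---|
| generalized demimetric, $\zeta$ known | $O(1)$ | $O(1)$ |
| nonexpansive | $O(1)$ | $d^{\Theta(1)}$ |
| quasi-nonexpansive | $O(1)$ | $e^{\Theta(d)}$ |

The bounded entries follow from a standard analysis of the shrinking projection method [12]. The other two entries are our main results. The exponential bound persists under any fixed Lipschitz bound greater than one, although the fixed point sets are convex.

We also locate the obstruction exactly. For both of the last two classes, the least norm of a fixed point can be matched within a factor $\alpha$ at a dimension-free cost if and only if $\alpha\ge\Lambda_p$. Here $\Lambda_p$ is a constant that occurs in Franchetti's work on minimal projections [13]. The hybrid steepest-descent method already attains this factor.

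Several ideas come from earlier work. The lower bounds use the difference between the mean and the $p$-mean, which also underlies Opial's example in $L^p$ [14]. They combine it with resisting oracles and hidden chains [15, 16]. The polynomial upper bound uses the solver of [10], a variant of Bruck's near-convexity of approximate fixed point sets [17], and the recovery of subgradients from function values (compare [15, 18]). Its main step is an average over many scales of accuracy, which produces a convex function whose values can be approximated.

We count evaluations only, not arithmetic operations. We do not determine the exact power of $d$ for nonexpansive mappings.

## 2. PRELIMINARIES

Throughout, $1<p<\infty$, $q=p/(p-1)$, $r=\max\{p,2\}$ and $0<\varepsilon<1$. The norm of $\ell_p^d$ is $\|\cdot\|$, and its closed unit ball is $B$. Put
$$j(t)=|t|^{p-1}\operatorname{sgn}t,\qquad Jx=(j(x_i))_i .$$
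Then $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|_q=\|x\|^{p-1}$. Definition 1.1 becomes $\zeta\langle J(x-Tx),x-z\rangle\ge\|x-Tx\|^p$. Implicit constants may depend on $p$.

**Definition 2.1.** Suppose that $\Omega=Fix(T)\cap B\ne\emptyset$, and let $\Phi$ be convex and $1$-Lipschitz. A point $x$ with $\|x-Tx\|\le\varepsilon$ is

- an *$\varepsilon$-solution* for $\Phi$ if $\Phi(x)\le\inf_\Omega\Phi+\varepsilon$;
- an *$(\alpha,\varepsilon)$-solution* of the minimum-norm problem if $\|x\|\le\alpha\inf_{z\in\Omega}\|z\|+\varepsilon$.

A *method with $N$ evaluations* chooses $N$ points adaptively, receives the exact value of $T$ at each, and returns a point. It knows $\Phi$ and is otherwise unrestricted. A randomized method must succeed with probability at least $2/3$ on every instance.

If $T$ is quasi-nonexpansive, every point within $\varepsilon/2$ of a minimizer is an $\varepsilon$-solution. Our lower bounds therefore also apply to approximation in norm.

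**Lemma 2.1** (see [19]). *There is $c_p\in(0,1]$ such that, whenever $\|x\|,\|y\|\le R$,*
$$\|y\|^p\ge\|x\|^p+p\langle Jx,y-x\rangle+c_pR^{p-r}\|x-y\|^r,\tag{2.1}$$
$$\langle Jx-Jy,x-y\rangle\ge c_pR^{p-r}\|x-y\|^r,\tag{2.2}$$
$$\|\tfrac12(x+y)\|^p\le\tfrac12\|x\|^p+\tfrac12\|y\|^p-c_pR^{p-r}\|x-y\|^r.\tag{2.3}$$

A *box* is a nonempty product of closed intervals. The metric projection $P_R$ onto a box $R$ truncates each coordinate.

**Lemma 2.2.** *The projection $P_R$ is nonexpansive, and $\langle J(x-z),x-P_Rx\rangle\ge\|x-P_Rx\|^p$ for $z\in R$. If $S$ is nonexpansive and $A=I-S$, then $\langle J(x-y),Ax-Ay\rangle\ge0$.*

*Proof.* The assertions on $P_R$ hold coordinatewise. The last one follows from Hölder's inequality. $\square$

**Lemma 2.3** ([10]). *Let $Q=[-2,2]^d$, let $V:Q\to Q$ be nonexpansive in $\ell_p^d$, and let $0<\eta<1$. A deterministic method finds $x\in Q$ with $\|x-Vx\|\le\eta$ using $O(d^2\log(2d/\eta))$ evaluations.*

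In [10] this is stated for $\lambda$-contractions of the unit cube, with an additional term $d^2\log\frac1{1-\lambda}$. The form above follows by rescaling and applying that result to $(1-\frac{\eta}{4d})V$ with accuracy $\eta/2$.

Next, let $(E,|\cdot|)$ be a nonzero, finite-dimensional, smooth and strictly convex normed space. The gradient $j$ of $|\cdot|^p/p$ is a homeomorphism of $E$ onto $E^*$. For a finitely supported random vector $\xi$ in $E$, put $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. The *$p$-mean* $m_p(\xi)$ is the unique minimizer of $u\mapsto\mathbb E|\xi-u|^p$. It is characterized by $\mathbb E\,j(\xi-m_p(\xi))=0$. Define
$$\Lambda_p(E)=\sup_{\xi\ne0}\frac{|m_p(\xi)|}{\|\xi\|_p},\qquad\Lambda_p=\Lambda_p(\mathbb R).$$

**Lemma 2.4.** *We have $1\le\Lambda_p(E)\le2$. Moreover, $\Lambda_p(E)=1$ if and only if $p=2$ and $E$ is Euclidean.*

*Proof.* Constant vectors give the lower bound. The upper bound follows from $|m_p(\xi)|\le\|\xi-m_p(\xi)\|_p+\|\xi\|_p\le2\|\xi\|_p$. If $p=2$ and $E$ is Euclidean, then $m_2(\xi)=\mathbb E\xi$, so $\Lambda_2(E)=1$.

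Conversely, suppose that $\Lambda_p(E)=1$. For every $u\in E$ and $t\in\mathbb R$,
$$|u+t\,m_p(\xi)|^p=|m_p(u+t\xi)|^p\le\mathbb E|u+t\xi|^p,$$
with equality at $t=0$. Differentiating there gives $\langle j(u),m_p(\xi)-\mathbb E\xi\rangle=0$. Hence $m_p(\xi)=\mathbb E\xi$ for all $\xi$.

For $f,g\in E^*$, give mass $1/3$ to each of $j^{-1}(f)$, $j^{-1}(g)$ and $-j^{-1}(f+g)$. The $p$-mean is zero, so the mean is zero. Thus $j^{-1}$ is additive and, being continuous, linear. Homogeneity forces $p=2$, and $|x|^2=\langle j(x),x\rangle$ is a quadratic form. $\square$

**Lemma 2.5.** *If $x,z\in\ell_p^d$ and $\|x\|>\Lambda_p\|z\|$, then $\langle J(x-z),x\rangle\ge0$.*

*Proof.* By continuity, we may assume that no $x_i$ vanishes. Let $\xi$ take the value $z_i/x_i$ with probability $|x_i|^p/\|x\|^p$. Then $\|\xi\|_p=\|z\|/\|x\|$, so $m_p(\xi)<1$. Consequently,
$$0<\mathbb E\,j(1-\xi)=\langle J(x-z),x\rangle/\|x\|^p.\qquad\square$$

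**Remark 2.1.** Once $m_p(\xi)=1$ is fixed, the law of $\xi$ is subject to one linear constraint, so two atoms suffice. By the substitution just used, $\Lambda_p$ is the largest value of $\|x\|/\operatorname{dist}(x,\mathbb Ry)$ over nonzero $x,y\in\ell_p^2$ with $\langle Jy,x\rangle=0$. This gives
$$\Lambda_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q},$$
the constant of [13]. For example, $\Lambda_4\approx1.21$. We will not use this formula.

## 3. THE ALGORITHMS AND THEIR CONVERGENCE ANALYSIS

A *$\mu$-cut* at $x$ for a set $\Omega$ is a vector $v$ with $\|v\|_q\le1$ and $\langle v,x-z\rangle\ge\mu$ for all $z\in\Omega$. One evaluation of a generalized demimetric mapping at a non-fixed point gives a cut. We first show that polynomially many evaluations of a nonexpansive mapping can serve the same purpose.

**Theorem 3.1.** *Let $S:\ell_p^d\to\ell_p^d$ be nonexpansive with $\Omega=Fix(S)\cap B\ne\emptyset$, and put $\mu=\varepsilon/(13d)$. There are a convex set $W\subset\{x\in B:\|x-Sx\|\le\varepsilon\}$ and a deterministic procedure with the following property. Given $x\in B$, it uses $O((d/\varepsilon)^{c})$ evaluations of $S$, with $c$ an absolute constant, and either certifies that $x\in W$ or returns a $\mu$-cut at $x$ for $\Omega$.*

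*Proof.* Set
$$h=\frac{\mu^2}{4d},\qquad s=\frac{\mu h}{68d},\qquad K=\Big\lceil\frac4s\Big\rceil,\qquad D=4d.$$
The cube $Q=[-2,2]^d$ has diameter at most $D$. On $Q$, put $A=I-P_QS$ and
$$Z_\eta=\{u\in Q:\|Au\|\le\eta\}\supset\Omega.$$
In this proof, $\operatorname{dist}$ refers to the maximum norm.

*Step 1. There is an explicit $L\ge1+2(D/s)^p$, with $\log L=O(\log^2(D/s))$, such that*
$$\operatorname{conv}Z_\eta\subset Z_{L\eta}+sB,\qquad\forall\eta>0.\tag{3.1}$$

Suppose that $u\pm e\in Z_\eta$, and let $\lambda>0$. By the contraction principle, there is $u'\in Q$ with $u'+\lambda Au'=u$. Put $w=u'-u=-\lambda Au'$. Lemma 2.2, applied to $u'$ and $u\mp e$, gives
$$\langle J(w\pm e),w\rangle\le\lambda\eta D^{p-1}.$$
Adding these inequalities and using (2.2), we obtain
$$2c_pD^{p-r}\|w\|^r\le\langle J(e+w)-J(e-w),w\rangle\le2\lambda\eta D^{p-1}.$$
For $\sigma\in(0,1)$, choose $\lambda=c_p\sigma^r/(\eta D^{r-1})$. Then $\|w\|\le\sigma$ and $\|Au'\|\le L_0\eta$, where $L_0=(D/\sigma)^{r-1}/c_p$.

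By induction, an average of $2^\nu$ points of $Z_\eta$ lies in $Z_{L_0^\nu\eta}+\nu\sigma B$. By Carathéodory's theorem and rounding of the weights, each point of $\operatorname{conv}Z_\eta$ is within $dD2^{-\nu}$ of such an average in the norm $\|\cdot\|$. Taking
$$\nu=\lceil\log_2(2dD/s)\rceil,\qquad\sigma=\frac s{2\nu},\qquad L=\max\{L_0^\nu,\,1+2(D/s)^p\}$$
proves (3.1).

*Step 2. If $u\in Q$ and $L\eta\le1$, then $K+1$ applications of Lemma 2.3 give a number $e_\eta(u)$ with*
$$\operatorname{dist}(u,Z_{L\eta})\le e_\eta(u)\le\operatorname{dist}(u,Z_\eta)+2s.\tag{3.2}$$

Put $\theta=2\eta D^{p-1}/s^p\le1$. For a box $R\subset Q$, apply Lemma 2.3 to $(P_QS+\theta P_R)/(1+\theta)$ with accuracy $\eta/2$. This gives $y\in Q$ with
$$\|Ay+\theta(y-P_Ry)\|\le\eta.$$
In particular, $\|Ay\|\le\eta+\theta D\le L\eta$. If $R$ contains a point $z\in Z_\eta$, then Lemma 2.2 also yields
$$\theta\|y-P_Ry\|^p\le\theta\langle J(y-z),y-P_Ry\rangle\le\eta D^{p-1}-\langle J(y-z),Az\rangle\le2\eta D^{p-1}.$$
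In that case $\|y-P_Ry\|\le s$.

Do this for the boxes $R=Q\cap(u+[-is,is]^d)$, $0\le i\le K$. The least value of $\|y-u\|_\infty$ among the resulting points satisfies (3.2).

*Step 3. Averaging over the scales.*

Put $\eta_i=sL^{-i}$ and $g_i=\operatorname{dist}(\cdot,\operatorname{conv}Z_{\eta_i})$ for $i\geq0$. These functions are convex and $1$-Lipschitz for the maximum norm, and they vanish on $\Omega$. They increase with $i$ and take values in $[0,4]$ on $Q$. By (3.1) and (3.2),
$$g_{i-1}\le e_{\eta_i}\le g_{i+1}+3s\quad\text{on }Q,\qquad i\ge1.$$
Define
$$g=\frac1K\sum_{i=1}^Kg_i,\qquad\tilde g=\frac1K\sum_{i=1}^Ke_{\eta_i}.$$
Shifting the index by one changes the first average by at most $4/K\le s$ on $Q$. Hence
$$|\tilde g-g|\le4s\le\mu\quad\text{on }Q.\tag{3.3}$$

Let $W=\{x\in B:g(x)\le6\mu\}$. For $x\in W$, (3.1) gives $\operatorname{dist}(x,Z_s)\le g_1(x)+s\le6\mu+s$. Since $A$ is $2$-Lipschitz and $\|\cdot\|\le d\|\cdot\|_\infty$,
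$$\|Ax\|\le s+2d(6\mu+s)\le13d\mu=\varepsilon<1.$$
Thus $P_QSx$ is interior to $Q$, so $P_QSx=Sx$ and $\|x-Sx\|\le\varepsilon$.

*Step 4. The procedure.*

Let $x\in B$. If $\tilde g(x)\le5\mu$, then $x\in W$. Otherwise $g(x)\ge4\mu$, and we construct a cut. Put
$$\psi(u)=g(u)-\|u-x\|_2^2/\mu,$$
and define $\tilde\psi$ in the same way from $\tilde g$. Start at $u=x$. As long as some neighbor $u\pm h\mathbf e_i$ increases $\tilde\psi$ by more than $9s$, move to it. Here $\mathbf e_i$ are the coordinate vectors.

By (3.3), each move increases $\psi$ by more than $s$. The inequality $\psi(u)\ge\psi(x)$ implies
$$g(u)\ge g(x),\qquad\|u-x\|_2\le\mu,\qquad\psi(u)\le\psi(x)+\mu.$$
Inductively, all points examined lie in $Q$, and there are at most $\mu/s$ moves.

At the final point $u$, put $v=2(u-x)/\mu$. Since $\psi(u\pm h\mathbf e_i)\le\psi(u)+17s$, any $v'\in\partial g(u)$ satisfies
$$\pm hv_i'\le g(u\pm h\mathbf e_i)-g(u)\le\pm hv_i+h^2/\mu+17s.$$
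Thus $|v_i-v_i'|\le\mu/(2d)$. As $\|v'\|_1\le1$, we get $\|v\|_q\le2$. For $z\in\Omega$,
$$\langle v,x-z\rangle\ge\langle v',x-z\rangle-\mu\ge\langle v',u-z\rangle-2\mu\ge g(u)-2\mu\ge2\mu.$$
So $v/2$ is a $\mu$-cut.

The procedure uses $O(d\mu/s)$ values of $\tilde g$. Each needs $K(K+1)$ applications of Lemma 2.3, and each application costs $O(d^2K\log L)$ evaluations. Since $1/s=O(d^5/\varepsilon^3)$, the total is polynomial in $d/\varepsilon$. $\square$

**Theorem 3.2.** *On $\ell_p^d$, let $T^{(i)}$, $1\le i\le m$, be $\zeta^{(i)}$-generalized demimetric with known constants, and let $S^{(l)}$, $1\le l\le k$, be nonexpansive. One family may be empty. Suppose that the set $\Omega$ of common fixed points in $B$ is nonempty, and let $\Phi$ be convex and $1$-Lipschitz. Let $\mu$ be the least of the numbers $\varepsilon/|\zeta^{(i)}|$ and, if $k\ge1$, $\varepsilon/(13d)$. Starting from $C_0=B$, set*
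$$\begin{cases}x_n=\operatorname{argmin}_{x\in C_n}\{\Phi(x)+\varepsilon\|x\|^p\},\\ C_{n+1}=\{z\in C_n:\langle v_n,x_n-z\rangle\ge\mu\}.\end{cases}\tag{3.4}$$
*Here $v_n$ is either the unit vector in $\ell_q^d$ along $\zeta^{(i)}J(x_n-T^{(i)}x_n)$ for some $i$ with $\|x_n-T^{(i)}x_n\|>\varepsilon$, or a cut returned by Theorem 3.1 for some $S^{(l)}$. Stop if neither is available.*

*Then the algorithm stops at an index $n\le2/(c_p\varepsilon\mu^r)$. All residuals at $x_n$ are at most $\varepsilon$, and $\Phi(x_n)\le\inf_\Omega\Phi+\varepsilon$. The number of evaluations is polynomial in $d/\varepsilon$, and is bounded independently of $d$ when $k=0$.*

*Proof.* Each $v_n$ is a $\mu$-cut for $\Omega$. Hence $\Omega\subset C_{n+1}\subset C_n$ and $\|x_{n+1}-x_n\|\ge\mu$. Write $\Psi=\Phi+\varepsilon\|\cdot\|^p$. The midpoint of $x_n$ and $x_{n+1}$ belongs to $C_n$, so (2.3) gives
$$\Psi(x_{n+1})\ge\Psi(x_n)+2c_p\varepsilon\mu^r.$$
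The oscillation of $\Psi$ on $B$ is at most $3$, which bounds $n$. The stopping rule bounds the residuals. Finally, $\Phi(x_n)\le\Psi(z)\le\Phi(z)+\varepsilon$ for every $z\in\Omega$. $\square$

The iteration in the next result is the hybrid steepest-descent method with $F=I$ and a constant step.

**Theorem 3.3.** *Let $T:\ell_p^d\to\ell_p^d$ be quasi-nonexpansive with a fixed point in $B$.*

(a) *Put $\kappa=c_p\varepsilon^r$ and $\beta=\kappa/(4p)$, let $N>4/\kappa^2$, and define*
$$x_0=0,\qquad y_n=\tfrac12(x_n+Tx_n),\qquad x_{n+1}=y_n/(1+\beta).$$
*Among $x_1,\dots,x_N$, a point of least norm subject to $\|x_n-Tx_n\|\le\varepsilon$ exists and is a $(\Lambda_p,\varepsilon)$-solution.*

(b) *For any convex $1$-Lipschitz $\Phi$, an $\varepsilon$-solution can be found with $(5/\varepsilon)^d$ evaluations.*

*Proof.* (a) The set $Fix(T)$ is closed. Let $z$ be a fixed point of least norm. Induction gives $\|y_n-z\|\le\|x_n-z\|\le1$. Hence $\gamma_n=\langle J(x_n-z),x_n\rangle$ satisfies $|\gamma_n|\le2$. Since $y_{n-1}=x_n+\beta x_n$, inequalities (2.1) and (2.3) give
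$$\|y_{n-1}-z\|^p-\|y_n-z\|^p\ge p\beta\gamma_n+c_p\|x_n-Tx_n\|^r=:\Delta_n.$$
Thus $\sum_{n=1}^N\Delta_n\le1$.

If $\|x_n-Tx_n\|>\varepsilon$, then $\Delta_n\ge\kappa/2$. Suppose instead that $\|x_n\|>\Lambda_p\|z\|+\varepsilon$, and put $x'=(1-\varepsilon/\|x_n\|)x_n$. Then $\|x'-z\|\le1$ by convexity, and $\langle J(x'-z),x_n\rangle\ge0$ by Lemma 2.5. By (2.2),
$$\frac{\varepsilon}{\|x_n\|}\gamma_n\ge\langle J(x_n-z)-J(x'-z),x_n-x'\rangle\ge\kappa.$$
So $\gamma_n\ge\kappa$ and $\Delta_n\ge\kappa^2/4$.

Since $N\kappa^2/4>1$, some $x_n$ is a $(\Lambda_p,\varepsilon)$-solution. The selected point is then one as well.

(b) Evaluate $T$ on an $\varepsilon/2$-net of $B$ with at most $(1+4/\varepsilon)^d$ points. A net point nearest to a minimizer has residual at most $\varepsilon$. Among the net points with residual at most $\varepsilon$, return one that minimizes $\Phi$. $\square$

## 4. THE LOWER BOUNDS

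In this section, $p\ne2$ and $1\le\alpha<\Lambda_p$. Lemma 2.4 shows that $\alpha=1$ is allowed. Fix a finitely supported real random variable $\xi$ with
$$\mathbb E\,j(\xi-1)=0,\qquad\alpha\|\xi\|_p<1.\tag{4.1}$$
Put $M=\max|\xi-1|$. Choose $\varepsilon_0>0$ so small that $b=\|\xi\|_p+2\varepsilon_0$ satisfies $\alpha b+3\varepsilon_0<1$. These choices depend only on $p$ and $\alpha$.

Let $Y_n$ be $\mathbb R^n$ with the normalized norm and pairing
$$\|x\|^p=\frac1n\sum_i|x_i|^p,\qquad\langle v,x\rangle=\frac1n\sum_iv_ix_i.$$
It is isometric to $\ell_p^n$, and Lemma 2.1 holds in it. Let $a=(1,\dots,1)\in Y_n$, so that $\|a\|=1$. We represent $\ell_p^d$ as an $\ell_p$-sum whose *first block* is $Y_n$.

Say that a point *escapes* for $T$ if its residual is at most $\varepsilon_0$ and its first block is farther than $2\varepsilon_0$ from $a$. If $T$ has a fixed point of norm at most $b$, then every $(\alpha,\varepsilon_0)$-solution has norm less than $1-2\varepsilon_0$, and so escapes. We will show that escaping points are hard to find. The output of a method is treated as its query number $N+1$.

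For the randomized bounds, let $z\in Y_n$ have independent coordinates distributed as $\xi$. Call $z$ *good* if $\|z\|\le b-\varepsilon_0$. This has probability tending to one as $n\to\infty$, and it implies $\varepsilon_0\le\|z-a\|\le2$. We build $T$ from a good $z$ and finitely many further random choices. By averaging over the random seed, it suffices to prove the following: uniformly over deterministic methods, the probability that $z$ is good and the output escapes tends to zero.

We use Hoeffding's inequality in the following form. The average of $n$ independent centered variables bounded by $R$ is at least $t>0$ with probability at most $\exp(-nt^2/(2R^2))$.

**Theorem 4.1.** *For every $\delta_0>0$ there is $c=c(p,\alpha,\delta_0)>0$ with the following property for all large $d$. Consider the $(1+\delta_0)$-Lipschitz quasi-nonexpansive mappings on $\ell_p^d$ that have exactly one fixed point, lying in $B$. Every randomized method that finds $(\alpha,\varepsilon_0)$-solutions for these mappings needs more than $e^{cd}$ evaluations.*

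*Proof.* Take $\delta=\min\{\delta_0,1\}/5$ and $n=d-1$, and work in $Y_n\oplus_p\mathbb R$. Consider a method with $N$ evaluations.

*Step 1. The first block.* Put $\rho=\varepsilon_0e^{-1/\delta}$. Define $\chi:Y_n\to[0,1]$ to be $1$ when $\|x-a\|\le\rho$, to be $0$ when $\|x-a\|\ge\varepsilon_0$, and to be $\delta\log(\varepsilon_0/\|x-a\|)$ in between. For good $z$, set
$$Hx=a+\big(\|a-z\|-\|x-z\|\big)_+\frac{z-a}{\|z-a\|},\qquad Ux=\chi(x)x+(1-\chi(x))Hx.$$
The mapping $H$ is nonexpansive and fixes $a$. Also, $\|Hx-z\|=\min\{\|a-z\|,\|x-z\|\}$. Hence
$$\|Ux-z\|\le\min\{\|x-z\|,3\}.\tag{4.2}$$
Suppose that $0<\|x'-a\|\le\|x-a\|$. Then
$$|\chi(x)-\chi(x')|\le\delta\frac{\|x-x'\|}{\|x'-a\|},\qquad\|x'-Hx'\|\le2\|x'-a\|.$$
Together with the identity
$$Ux-Ux'=\chi(x)(x-x')+(1-\chi(x))(Hx-Hx')+(\chi(x)-\chi(x'))(x'-Hx')$$
and continuity at $a$, this shows that $U$ is $(1+2\delta)$-Lipschitz.

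*Step 2. Removing the other fixed points.* Let $I_0=[0,\varepsilon_0]$ and $K=(N+1)d$. For $1\le i\le K$, let $I_i$ be the second or the fourth closed fifth of $I_{i-1}$. Make these choices uniformly, independently of each other and of $z$.

Define $\varphi$ to be $-|I_i|/5$ at the left endpoint of $I_i$ and $|I_i|/5$ at its right endpoint, for $0\le i\le K$. Interpolate linearly between consecutive endpoints, and extend by constants outside $I_0$. Then $\varphi$ is nondecreasing and $1$-Lipschitz. Its only zero is the midpoint $t^*$ of $I_K$. If $t\notin I_i$, then $\varphi(t)$ is determined by $I_0,\dots,I_i$.

Put $\omega(t)=\delta\operatorname{dist}(t,\mathbb R\setminus I_K)\in[0,1]$ and
$$T(x,t)=\big((1-\omega(t))Ux+\omega(t)z,\ t-\varphi(t)\big).$$
Since $\omega(t^*)>0$, (4.2) shows that $(z,t^*)$ is the only fixed point. Its norm is at most $b$. Neither block moves farther from this point, so $T$ is quasi-nonexpansive. The first block changes by at most $(1+2\delta)\|x-x'\|+3\delta|t-t'|$, and the second by at most $|t-t'|$. Thus $T$ is $(1+5\delta)$-Lipschitz.

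*Step 3. The method does not see $z$.* Run the method on
$$T_0(x,t)=\big(\chi(x)x+(1-\chi(x))a,\ t-\varphi(t)\big).$$
Its queries $(x_l,t_l)$, $1\le l\le N+1$, are independent of $z$. We have $T(x,t)=T_0(x,t)$ unless $t\in I_K$ or
$$\|x-a\|>\rho\quad\text{and}\quad\|x-z\|<\|a-z\|.\tag{4.3}$$

Consider the event that $t_i\notin I_{id}$ for all $i<l$. It is determined by $I_0,\dots,I_{(l-1)d}$, and on it so is $t_l$. The $2^d$ possible intervals $I_{ld}$ are disjoint and equally likely. Hence the probability that some $t_l$ lies in $I_K$ is at most $(N+1)2^{-d}$.

Now fix $x$ with $\|x-a\|>\rho$, and put $w=\rho(x-a)/\|x-a\|$. If (4.3) holds, convexity gives $\|a+w-z\|<\|a-z\|\le M$. By (2.1),
$$\langle J(z-a),w\rangle\ge\tau:=c_pM^{p-r}\rho^r/p.\tag{4.4}$$
The coordinates of $J(z-a)$ are independent, bounded by $M^{p-1}$, and centered by (4.1). Choose $R$ with $M^{p-1}R^{1-p}\le\tau/2$. Since $\|w\|\le1$, the coordinates with $|w_i|>R$ contribute at most $\tau/2$ to (4.4). Hoeffding's inequality for the remaining coordinates shows that (4.3) has probability at most $e^{-c'n}$, where $c'>0$ is independent of $x$ and $n$.

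Therefore, outside an event of probability $(N+1)(2^{-d}+e^{-c'n})$, the mappings $T$ and $T_0$ agree at all the queries, and the two runs coincide. If the first block of the output is then farther than $2\varepsilon_0$ from $a$, it is mapped to $a$, and the residual exceeds $\varepsilon_0$. So the output does not escape. The exceptional probability tends to zero when $N\le e^{cd}$ and $c$ is small. $\square$

**Theorem 4.2.** *There is $c=c(p,\alpha)>0$ such that, for all large $d$, finding $(\alpha,\varepsilon_0)$-solutions for nonexpansive mappings on $\ell_p^d$ with a fixed point in $B$ requires*

(a) *at least $cd$ evaluations for a deterministic method, even if the mappings are affine;*

(b) *at least $\lfloor\frac14(d/\log d)^{1/3}\rfloor$ evaluations for a randomized method.*

*Proof.* (a) Work in $Y_d$. Run the method on the constant mapping with value $a$, and let $x_1,\dots,x_{N+1}$ be its queries. Consider the tuples $(\pi_1,\dots,\pi_d)$ of probability vectors on the support of $\xi$ that satisfy
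$$\sum_i(x_{l,i}-1)\int j(t-1)\,d\pi_i(t)=0\quad(1\le l\le N+1),\qquad\frac1d\sum_i\int|t|^p\,d\pi_i(t)=\|\xi\|_p^p.$$
They form a polytope, which is nonempty by (4.1). A vertex has at most $d+N+2$ nonzero entries, so at most $N+2$ of its $\pi_i$ are not point masses.

For such a vertex, define $z_i$ by $j(z_i-1)=\int j(t-1)\,d\pi_i(t)$. Then $\langle J(z-a),x_l-a\rangle=0$ for every $l$. Moreover,
$$\|z\|^p\le\|\xi\|_p^p+(M+1)^p(N+2)/d\le b^p$$
if $N\le cd$, $c$ is small and $d$ is large. With $y=(z-a)/\|z-a\|$, put
$$Tx=a+\langle Jy,x-a\rangle y.\tag{4.5}$$
This mapping is affine and nonexpansive, fixes $z$, and sends every $x_l$ to $a$. The method has the same run on $T$, and its output does not escape.

(b) Put
$$m=\lfloor\tfrac14(d/\log d)^{1/3}\rfloor,\qquad k=\lfloor d/(2m)\rfloor,\qquad n=d-km,$$
and suppose that $N+1\le m$. Write points as $(x,w_1,\dots,w_m)$, with $x\in Y_n$ and $w_i\in Y_k$. Choose uniform sign vectors $e_1,\dots,e_m\in Y_k$, independently of each other and of $z$. Set
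$$\theta=\varepsilon_0m^{-1/p},\qquad\tau=\frac{\theta}{2m},\qquad\beta=(\theta/8)^{p-1}.$$
For good $z$, put $\ell=\|z-a\|$ and $y=(z-a)/\ell$.

Let $\bar x$ be $x$ truncated coordinatewise to $[1-M,1+M]$, and let $\bar w_i$ be $w_i$ truncated to $[-\theta,\theta]$. The numbers
$$t_0=\langle Jy,\bar x-a\rangle,\qquad t_i=\langle e_i,\bar w_i\rangle\quad(1\le i\le m)$$
define a nonexpansive mapping into $\ell_p^{m+1}$. Define the value $(x',w_1',\dots,w_m')$ of $T$ by
$$w_1'=\theta e_1,\qquad w'_{i+1}=(t_i-\tau)_+e_{i+1}\quad(1\le i<m),$$
$$x'=a+\min\Big\{\ell,\ \big((1-\beta^q)t_0+\beta(t_m-\tau)_+-\beta\theta/4\big)_+\Big\}\,y.$$
Since $(1-\beta^q)^q+\beta^q\le1$, Hölder's inequality shows that $x'$ is a nonexpansive function of $(t_0,t_m)\in\ell_p^2$. Hence $T$ is nonexpansive.

The point with $x=z$ and $w_i=(\theta-(i-1)\tau)e_i$ is fixed. Indeed, at this point $t_0=\ell$ and $t_m-\tau=\theta/2$, while $\beta^q\ell\le\beta\theta/4$. Its norm is at most $\|z\|+\theta m^{1/p}\le b$.

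Consider an auxiliary run in which query $l$ is answered with $x'=a$, with the true $w_i'$ for $i\le l$, and with $w_i'=0$ for $i>l$. In this run, query $l$ depends only on $e_1,\dots,e_{l-1}$. Its answer agrees with $T$ provided that
$$t_i\le\tau\quad(l\le i\le m),\qquad t_0\le\beta\theta/4.$$
By Hoeffding's inequality, each condition of the first kind fails with probability at most $e^{-k/(8m^2)}\le d^{-2}$. If $z$ is good and the last condition fails, then
$$\langle J(z-a),\bar x-a\rangle>2\varepsilon_0^{p-1}(\varepsilon_0/8)^p/m.$$
This has probability at most $e^{-c'n/m^2}$, with $c'=c'(p,\alpha)>0$.

The total exceptional probability is at most $m^2d^{-2}+me^{-c'n/m^2}$, which tends to zero. Outside this event, the true and auxiliary runs coincide, and the first block of the output is mapped to $a$. So the output does not escape. $\square$

Theorems 3.2, 3.3(b), 4.1 and 4.2, with $\alpha=1$, prove the table in the introduction. For $p=2$, recall that quasi-nonexpansive mappings are $2$-generalized demimetric. Adding Theorem 3.3(a), we obtain the exact threshold.

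**Corollary 4.1.** *Let $1<p<\infty$ and $\alpha\ge1$. Consider either the nonexpansive or the quasi-nonexpansive mappings on $\ell_p^d$ with a fixed point in $B$. The number of evaluations needed for an $(\alpha,\varepsilon)$-solution is bounded in $d$ for every $\varepsilon$ if and only if $\alpha\ge\Lambda_p$. This holds with or without randomization.*

## 5. APPLICATIONS

**5.1. The hierarchical variational inequality problem.** Let $\Omega=Fix(T)\cap B\ne\emptyset$, and let $F:B\to\ell_q^d$ be monotone with $\|Fx\|_q\le1$. We use the approximate Minty form of the variational inequality over $\Omega$:
$$\|x-Tx\|\le\varepsilon,\qquad\langle Fz,x-z\rangle\le\varepsilon,\quad\forall z\in\Omega.\tag{5.1}$$

**Theorem 5.1.** *For nonexpansive $T$ on $\ell_p^d$, a deterministic method solves (5.1) with a number of evaluations of $T$ and $F$ that is polynomial in $d/\varepsilon$. For $p\ne2$ and small fixed $\varepsilon$, the lower bounds of Theorems 4.1 and 4.2 hold for (5.1) in the respective classes, even with a known constant $F$.*

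*Proof.* We use Polyak's switching scheme [20]. Take $\mu$ and $W$ from Theorem 3.1, and let $N>(d/\mu)^2$. Start at $x_1=0$. If the procedure certifies $x_n\in W$, put $u_n=Fx_n$ and record $n$ in a set $I$. Otherwise, let $u_n$ be the cut. Let $x_{n+1}$ be the Euclidean projection of $x_n-u_n/\sqrt N$ onto $B$.

For $z\in\Omega$, we have $\|z\|_2^2\le d$ and $\|u_n\|_2^2\le d$. Expanding $\|x_n-u_n/\sqrt N-z\|_2^2$ and summing gives
$$\sum_{n=1}^N\langle u_n,x_n-z\rangle\le d\sqrt N<\mu N.$$
Each cut contributes at least $\mu$. Hence $I\ne\emptyset$ and $\sum_{n\in I}\langle Fx_n,x_n-z\rangle<\mu|I|$. The average of $\{x_n\}_{n\in I}$ lies in $W$ and, by monotonicity, satisfies (5.1).

For the lower bounds, take $\alpha=1$. Let $f$ be the norm-one functional that averages the first block, and put $F\equiv f$. If $T$ has a fixed point of norm at most $b$ and $\varepsilon\le\varepsilon_0$, then (5.1) forces $f(x)\le b+\varepsilon_0<1-2\varepsilon_0$. So $x$ escapes. $\square$

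**5.2. The split feasibility problem.** Let $G$ be a known linear operator of norm at most one from $\ell_p^d$ to a normed space, and let $C$ be a known closed convex subset of that space. Suppose that $Gz\in C$ for some $z\in Fix(T)\cap B$.

**Theorem 5.2.** *For $p\neq2$ and small fixed $\varepsilon$, the worst-case cost of finding $x$ with $\|x-Tx\|\le\varepsilon$ and $\operatorname{dist}(Gx,C)\le\varepsilon$ is given by the last column of the table in the introduction. The lower bounds hold even for a single linear inequality.*

*Proof.* For the upper bounds, take $\Phi(x)=\operatorname{dist}(Gx,C)$ in Theorems 3.2 and 3.3(b). For the lower bounds, take $G=f$ as above and $C=(-\infty,b]$. Every admissible output then escapes. $\square$

**5.3. The minimum-norm problem in $L^p$.** Suppose that a subspace $X_0\subset X$ is the range of a linear projection $P$ of norm one. A mapping $T$ on $X_0$ extends to $TP$ on $X$. The extension preserves the fixed points, the Lipschitz bound and quasi-nonexpansiveness. Moreover, $\|Px\|\le\|x\|$ and $\|Px-TPx\|\le\|x-TPx\|$. So our lower bounds pass from $X_0$ to $X$.

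**Theorem 5.3.** *Let $1<p<\infty$ and $p\ne2$.*

(a) *Let $1\le\alpha<\Lambda_p$. In an infinite-dimensional $L^p$ space, no randomized method with a bounded number of evaluations finds $(\alpha,\varepsilon_0)$-solutions for all nonexpansive mappings with a fixed point in the unit ball.*

(b) *Let $\Gamma$ be uncountable. In $L^p([0,1]^\Gamma)$, no deterministic method using a sequence of evaluations converges, even weakly, to the minimum-norm fixed point of every affine nonexpansive mapping with a fixed point in the unit ball.*

*Proof.* (a) The span of $d$ disjointly supported unit vectors is isometric to $\ell_p^d$ and is the range of a norm-one projection. Apply Theorem 4.2(b) and let $d\to\infty$.

(b) Run the method on the constant mapping with value $a\equiv1$. Together, its queries $x_l$ depend on only countably many coordinates. Let $z$ be a function of an unused coordinate, distributed as $\xi$ in (4.1). Independence gives $\langle J(z-a),x_l-a\rangle=0$ for all $l$. So the method has the same run on (4.5). The two minimum-norm fixed points differ, because $\|z\|<\|a\|$. $\square$

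**5.4. A characterization of Euclidean norms.**

**Theorem 5.4.** *Let $1<p<\infty$, and let $E$ be nonzero, finite-dimensional, smooth and strictly convex. Consider quasi-nonexpansive mappings on $\ell_p^d(E)$ with a fixed point in the unit ball. If $p=2$ and $E$ is Euclidean, the cost of a $(1,\varepsilon)$-solution is bounded in $d$. In every other case, for small fixed $\varepsilon$ and large $d$, randomized methods need at least $e^{cd}$ evaluations, where $c=c(p,E)>0$.*

*Proof.* The first assertion is Theorem 3.3(a) with $\Lambda_2=1$.

Otherwise, Lemma 2.4 gives a random vector $\xi$ in $E$ with $|m_p(\xi)|=1>\|\xi\|_p$. Take $Y_n=E^n$ with the normalized norm, $a=(m_p(\xi),\dots,m_p(\xi))$ and $M=\max|\xi-m_p(\xi)|$. The space $Y_{d-1}\oplus_p\mathbb R$ is isometric to the range of a norm-one projection in $\ell_p^d(E)$.

The proof of Theorem 4.1 used $E=\mathbb R$ only to obtain the positive constant in (4.4). The space $\ell_p(E)$ is uniformly convex [21]. By [19], inequality (2.1) therefore holds in it with the last term replaced by a function of $R$ and $\|x-y\|$ that is positive for $x\ne y$. This gives (4.4) with some $\tau>0$ independent of $n$, and the rest of the proof is unchanged. $\square$

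We close with a small instance of the obstruction.

**Example 5.1.** In $\ell_4^4$, let $a=(1,1,1,1)$ and $y=(3,4,5,-6)$. Then $\|y\|^4=2258$, and
$$Tx=a+\frac{27x_1+64x_2+125x_3-216x_4}{2258}\,y$$
is nonexpansive. Since $3^3+4^3+5^3=6^3$, we have $Fix(T)=a+\mathbb Ry$ and $T(ta)=a$ for every real $t$.

Hence the iteration $x_{n+1}=(1-\beta_n)Tx_n$, with $x_0=0$ and $\beta_n\to0$, converges to $a$. More generally, a method whose queries remain invariant under coordinate permutations cannot distinguish $T$ from a constant mapping. Yet $a$ is not the minimum-norm fixed point, because
$$\|a-ty\|^4=4-24t+516t^2+2258t^4.$$
Finally, at $x=0$ and $z=a-\frac23y$, we have $\langle J(x-Tx),x-z\rangle=0$ although $Tx\ne x$. Thus $T$ is not $\zeta$-generalized demimetric for any $\zeta$.

## REFERENCES

[1] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504, North-Holland, Amsterdam, 2001.

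[2] M. Eslamian, A hierarchical variational inequality problem for generalized demimetric mappings with applications, *J. Nonlinear Var. Anal.* 5 (2021), 965–979.

[3] T. Kawasaki, W. Takahashi, A strong convergence theorem for countable families of nonlinear nonself mappings in Hilbert spaces and applications, *J. Nonlinear Convex Anal.* 19 (2018), 543–560.

[4] W. Takahashi, Weak and strong convergence theorems for new demimetric mappings and the split common fixed point problem in Banach spaces, *Numer. Funct. Anal. Optim.* 39 (2018), 1011–1033.

[5] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967), 957–961.

[6] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.* 75 (1980), 287–292.

[7] N. Shioji, W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, *Proc. Amer. Math. Soc.* 125 (1997), 3641–3645.

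[8] S. Matsushita, W. Takahashi, Approximating fixed points of nonexpansive mappings in a Banach space by metric projections, *Appl. Math. Comput.* 196 (2008), 422–425.

[9] X. Chen, Y. Li, M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, In: Proceedings of STOC, 2024.

[10] S. Haslebacher, J. Lill, P. Schnider, S. Weber, Query-efficient fixpoints of $\ell_p$-contractions, In: Proceedings of FOCS, 2025.

[11] Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps, preprint, arXiv:2612.31196, 2026.

[12] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.* 341 (2008), 276–286.

[13] C. Franchetti, The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant, *Boll. Un. Mat. Ital. B* (7) 4 (1990), 803–821.

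[14] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* 73 (1967), 591–597.

[15] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[16] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020), 71–120.

[17] R.E. Bruck, On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces, *Israel J. Math.* 38 (1981), 304–314.

[18] Y.T. Lee, A. Sidford, S.S. Vempala, Efficient convex optimization with membership oracles, In: Proceedings of COLT, 2018.

[19] H.K. Xu, Inequalities in Banach spaces with applications, *Nonlinear Anal.* 16 (1991), 1127–1138.

[20] B.T. Polyak, A general method for solving extremum problems, *Soviet Math. Dokl.* 8 (1967), 593–597.

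[21] M.M. Day, Some more uniformly convex spaces, *Bull. Amer. Math. Soc.* 47 (1941), 504–507.
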